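# A Short Convergence Proof for a Safeguarded Interior Trust Region Algorithm with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem for J.-G. Liu's interior trust region algorithm IPTR. The hypotheses are Liu's: a compact level set, primal nondegeneracy and strict complementarity. All limit points are then KKT points, and at least one satisfies the second order necessary conditions. A limit point that is a strong local minimizer is the limit of the whole sequence. If the Hessian is Lipschitz continuous near it, and either a bound is active there or step lengths are capped at one, the rate is Q-quadratic, which improves the original 2-step estimate.

Our statement contains two corrections. We enforce a ratio test on gradient steps, which the original analysis uses but the printed algorithm omits, and we impose the restriction on the rate just mentioned. Without the first the algorithm can cycle, and without the second the rate is linear.

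*Key words:* Linear constraints, Trust region algorithms, Affine scaling, Interior algorithms, Quadratic convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We study the problem

$$\min f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1.1}$$

Liu's Algorithm IPTR [8] moves through strictly positive feasible points, choosing at each iteration between a scaled trust region step and a scaled gradient step. His main theorem assumes a compact level set, primal nondegeneracy and strict complementarity, stated as (A1)–(A3) in Section 3. Under these assumptions we prove it in the following form, for every infinite sequence generated by the algorithm of Section 2.3.

* All limit points satisfy the KKT conditions (Theorem 3.5).
* Some limit point satisfies the second order necessary conditions (Theorem 3.6).
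* If a limit point $x^*$ is a strong local minimizer, then $x^k\to x^*$ (Theorem 4.2).
* If also $\nabla^2f$ is Lipschitz continuous near $x^*$, the rate is Q-quadratic, provided that $x^*$ has a zero component or the step length cap $\tau_\alpha$ equals one (Theorem 4.3).

The statement printed in [8] needs two corrections.

First, the decrease inequality [8, (3.4)] is used for both kinds of step, although the printed algorithm tests only the trust region step. The proof of [8, Lemma 4.4] refers to a separate gradient radius, determined by steps that do not appear in the algorithm. We reduce the gradient radius when that inequality would otherwise fail, and at no other time. Thus every run of the printed algorithm that satisfies the inequality is covered. Example 3.7 shows that the theorem is false without a safeguard.

Second, [8] takes $\tau_\alpha\in(1,2)$. With this choice the rate at a strictly positive strong minimizer is linear (Remark 4.4). We allow $\tau_\alpha\in[1,2)$, and for $\tau_\alpha=1$ the theorem has no exceptional case.

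The analysis in [8] is the only one for IPTR that we know. It rests on null space bases, assumed continuous, and on the spectral characterization of trust region solutions. It proves complementarity in two stages and obtains the multiplier signs from two partitions of the limit set. It refers to other papers for a lemma on reduced Hessians and for the rate.

The present proof needs none of this. One estimate along a ray (Lemma 3.1) makes the ratio test insensitive to the step length, so a single lemma controls the radius throughout. The multiplier signs follow from tracking the scalar $x_i+g_i$, where $g$ estimates the multipliers of the bounds. The same scalar bounds the step length from below. The rate comes from the identity (4.3). The only outside results used are Taylor's theorem, the multiplier rule and the inverse function theorem.

Several ingredients are borrowed. The scaled model goes back to Coleman and Li [2, 3] and Coleman and Liu [5]. The Newton interpretation for (1.1), and the observation that damped gradient steps increase a variable whose multiplier has the wrong sign, are in [8]. Comparison with a gradient direction is due to Powell [11]. Comparison with a negative curvature direction and the summation of steps inside a ball are classical; see Shultz, Schnabel and Byrd [12]. The argument for isolated limit points is that of Moré and Sorensen [10]. Other affine scaling trust region methods are analyzed in [1, 4, 9]. For bound constraints, perturbed Newton analyses giving a Q-quadratic rate appear in [2, 6, 7].

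Section 2 describes the algorithm, Sections 3 and 4 contain the global and local analysis, and Section 5 concludes.

Norms are Euclidean. We write $H=\nabla^2f$, $X=\operatorname{diag}(x)$, $|G|=\operatorname{diag}(|g_i|)$, and so on. A superscript $k$ or $*$ denotes evaluation at $x^k$ or $x^*$. A feasible point is *interior* if $x>0$. The letters $c$ and $C$ denote positive constants, independent of the iterate and the radius, whose values may change.

## 2. The Algorithm IPTR

Put $\mathcal A(x)=\{i:x_i=0\}$ and $\mathcal N(x)=\{p:Ap=0,\ p_i=0\text{ for }i\in\mathcal A(x)\}$. The second order necessary conditions for (1.1) ask that, for some $w\in\mathbb R^m$,

$$Ax=b,\quad x\ge0, \tag{2.1}$$
$$X(\nabla f+A^Tw)=0, \tag{2.2}$$
$$(\nabla f+A^Tw)_i\ge0\quad(i\in\mathcal A(x)), \tag{2.3}$$
$$p^THp\ge0\quad(0\ne p\in\mathcal N(x)). \tag{2.4}$$

The first three are the KKT conditions. A *strong local minimizer* satisfies all four, with strict inequalities in (2.3) and (2.4).

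### 2.1. The Trust Region and Gradient Directions

For $x\ge0$ with $AXA^T$ nonsingular, define

$$w=-(AXA^T)^{-1}AX\nabla f,\qquad g=\nabla f+A^Tw,\qquad D=X^{1/2},\qquad\bar g=Dg.$$

Then $AXg=0$. This $w$ is the only possible multiplier in (2.2), so (2.2) means $\bar g=0$. At an interior point, let

$$M=H+X^{-1}|G|,\qquad\psi(s)=g^Ts+\tfrac12s^TMs,\qquad\|s\|_x=\|D^{-1}s\|.$$

Given a radius $\delta$, the direction $d_{tr}$ is any global minimizer of $\psi$ on $\{d:Ad=0,\ \|d\|_x\le\delta\}$. The direction $d_g$ minimizes $\psi$ among the multiples of $Xg$ in this set. If $g\ne0$, it is a positive multiple of $-Xg$.

### 2.2. Maintaining Feasibility

Fix $\tau_\sigma\in(0,1)$ and $\tau_\alpha\in[1,2)$. Define

$$\tilde x_i=\begin{cases}x_i&\text{if }g_i\ge0\text{ or }x_i>\|\bar g\|,\\-\max(1,x_i)&\text{otherwise,}\end{cases}\qquad
\theta=\frac{\|\tilde Xg\|+|\psi(d_{tr})|}{1+\|\tilde Xg\|+|\psi(d_{tr})|},$$

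and $\sigma=\max(\tau_\sigma,1-\theta)$. For either direction $d$, put

$$\beta=\min_{i:\,d_i<0}(-x_i/d_i),\qquad\alpha=\min(\tau_\alpha,\sigma\beta),\qquad s=\gamma\alpha d,$$

with $\min\emptyset=\infty$. The resulting steps are called $s_{tr}$ and $s_g$. If $\theta>0$, both lead to interior points. Moreover,

$$|d_i|\le Cx_i\ \text{ for all }i\quad\Longrightarrow\quad\alpha\ge\min(1,\tau_\sigma/C). \tag{2.5}$$

The damping factor $\gamma=\gamma(x)$ may be any function with the following properties on the initial level set.

* **(G1)** $0<\gamma\le1$, and $\gamma=1$ when $\tilde x=x$.
* **(G2)** $\gamma$ is bounded away from zero wherever $\|\bar g\|$ is.
* **(G3)** $\gamma\to0$ if $\bar g\to0$ while $\|\tilde Xg\|$ stays bounded away from zero.

Both $\|Xg\|/\|\tilde Xg\|$ and $\|\bar g\|/\||\tilde X|^{1/2}g\|$ qualify, with $0/0=1$.

The formula for $\gamma$ is illegible in our copy of [8]. We therefore assume only these properties, which are the ones used in its Lemma 3.1, Theorems 3.4 and 3.8, and Corollary 3.9. The partly illegible formulas for $d_g$, $\tilde x$, $\theta$ and the selection test were likewise read from their uses in [8].

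### 2.3. The Algorithm

A step is judged by the ratio

$$\rho(s)=\frac{f(x+s)-f(x)+\frac12s^TX^{-1}|G|s}{\psi(s)}.$$

**Algorithm IPTR (safeguarded).** Choose an interior point $x^0$, radii $0<\delta\le\delta_u$, and constants $\tau_s,\epsilon_s\in(0,1)$, $0<\eta_1<\eta_2<1$ and $0<\tau_1<\tau_2<1<\tau_3$. For $k=0,1,\dots$, do the following at $x=x^k$.

1. Stop if (2.1)–(2.4) hold.
2. Compute $s_{tr}$ with radius $\delta$. While $\rho(s_{tr})<\eta_1$, replace $\delta$ by a number in $[\tau_1\delta,\tau_2\delta]$ and recompute. Then set $\delta^k=\delta_g^k=\delta$.
3. Compute $s_g$ with radius $\delta_g^k$. Set $s^k=s_{tr}$ if $\psi(s_{tr})\le\tau_s\psi(s_g)$ and $\tilde x_i=x_i$ for all $i$ with $x_i<\epsilon_s$. Otherwise set $s^k=s_g$.
4. If $\rho(s^k)<\eta_1$, replace $\delta_g^k$ by a number in $[\tau_1\delta_g^k,\tau_2\delta_g^k]$ and return to Step 3.
5. Set $x^{k+1}=x^k+s^k$. Choose the next $\delta$ in $[\tau_1\delta^k,\delta^k]$ if $\rho(s_{tr})<\eta_2$, and in $[\delta^k,\min(\delta_u,\tau_3\delta^k)]$ otherwise.

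Step 4 is the safeguard. The proofs do not depend on how ties in the inequality tests are resolved.

## 3. Convergence Properties of Algorithm IPTR

The assumptions of [8] are in force from now on.

* **(A1)** The set $\mathcal L=\{x\text{ feasible}:f(x)\le f(x^0)\}$ is compact.
* **(A2)** $AXA^T$ is nonsingular on $\mathcal L$.
* **(A3)** If $(x,w)$ satisfies (2.1) and (2.2), then $(\nabla f+A^Tw)_i\ne0$ for all $i\in\mathcal A(x)$.

Thus $w$ and $g$ are continuously differentiable in a neighborhood of $\mathcal L$. The matrices $(AXA^T)^{-1}$ and $\bar M=DHD+|G|$ are continuous and bounded on $\mathcal L$, and $\bar M=DMD$ at interior points. Both directions and their steps satisfy

$$\|d\|\le C\|d\|_x\le C\delta,\qquad\|s\|\le2\gamma\|d\|. \tag{3.1}$$

An estimate holds *near $z$* if it holds at all interior points of $\mathcal L$ in some neighborhood of $z$, for all radii $\delta\in(0,\delta_u]$.

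The first lemma describes the model along either direction.

**Lemma 3.1.** *Let $d$ be $d_{tr}$ or $d_g$, and let $\kappa=2/\tau_\alpha-1\in(0,1]$. Then*

$$d^TMd\le-g^Td,\qquad\psi(td)\le\kappa t^2\psi(d)\quad(0\le t\le\tau_\alpha).$$

*Proof.* Put $\ell=g^Td$ and $q=d^TMd$. On $[-1,1]$ the function $\psi(td)$ is least at $t=1$. Comparison with $t=-1$ gives $\ell\le0$, and the derivative at $t=1$ gives $\ell+q\le0$. For $0\le t\le\tau_\alpha$, both $t(2-t)$ and $t^2$ are at least $\kappa t^2$. Hence

$$2\psi(td)=t(2-t)\ell+t^2(\ell+q)\le\kappa t^2(2\ell+q)=2\kappa t^2\psi(d).\qquad\square$$

**Lemma 3.2.** *Let $z\in\mathcal L$.*

(i) *If $\bar g(z)\ne0$, then near $z$ the directions with radius $\delta$ satisfy $\psi(d_{tr})\le\psi(d_g)\le-c\delta$.*

(ii) *If $\bar g(z)=0$ and (2.4) fails at $z$, then $\psi(d_{tr})\le-c\delta^2$ near $z$.*

*Proof.* (i) Near $z$ we have $\|\bar g\|\ge\epsilon$ for some $\epsilon>0$. The vector $p=-Xg/\|\bar g\|$ has $\|p\|_x=1$ and $\psi(tp)\le-\epsilon t+Ct^2$ for $t\ge0$. Take $t=\delta\min(1,\epsilon/(2C\delta_u))$.

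(ii) Fix $p\in\mathcal N(z)$ with $p^TH(z)p<0$. If $p_i\ne0$, then $z_i>0$ and so $g_i(z)=0$. Therefore, as $x\to z$, we have $p^TMp\to p^TH(z)p$, and $\|p\|_x$ has a finite positive limit. At each $x$ choose the sign of $p$ so that $g^Tp\le0$. Then

$$\psi(d_{tr})\le\psi(\delta p/\|p\|_x)\le\frac{p^TMp}{2\|p\|_x^2}\,\delta^2\le-c\delta^2.\qquad\square$$

By (3.1), each estimate in Lemma 3.2 implies that the direction concerned satisfies

$$\psi(d)\le-c\|d\|^2,\qquad d\ne0. \tag{3.2}$$

This condition alone controls the radius, however short the step may be.

**Lemma 3.3.** *For each $c>0$ there is $\hat\delta>0$ such that, at any interior point of $\mathcal L$, a direction that satisfies (3.2) and has radius $\delta\le\hat\delta$ gives $\rho(s)>\eta_2$. Consequently, with $c$ fixed:*

(i) *If $d_g$ satisfies (3.2) at $x^k$ for all radii, then $\delta_g^k\ge\min(\delta^k,\tau_1\hat\delta)$.*

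(ii) *If $d_{tr}$ satisfies (3.2) at $x^k$ for all radii and all large $k$, then $\inf_k\delta^k>0$.*

*Proof.* Lemma 3.1 with $t=\gamma\alpha$ gives $\psi(s)\le-\kappa c\|s\|^2$. Since $g^Ts=\nabla f^Ts$,

$$|\rho(s)-1|\le\frac{|f(x+s)-f(x)-\nabla f^Ts-\frac12s^THs|}{\kappa c\|s\|^2}.$$

By Taylor's theorem, (A1) and (3.1), the right side tends to zero with $\delta$, uniformly in $x$. Under the hypotheses of (i) or (ii), the radius concerned is therefore reduced only when it exceeds $\hat\delta$, and then to no less than $\tau_1\hat\delta$. $\square$

These lemmas show that the algorithm is well defined. Suppose that it does not stop at an interior point $x^k\in\mathcal L$. Lemma 3.2 applies with $z=x^k$, so $\theta>0$, and Step 2 ends by Lemma 3.3. If $g^k\ne0$, the loop in Steps 3 and 4 ends for the same reason. If $g^k=0$, then $s_g=0$ and $\tilde x=x$, so $s_{tr}$ is selected at once.

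Since $\rho(s^k)\ge\eta_1$, we get $f^k-f^{k+1}\ge-\eta_1\psi^k(s^k)>0$. Hence all iterates are interior points of $\mathcal L$, and

$$\sum_k|\psi^k(s^k)|<\infty. \tag{3.3}$$

A finite run ends at a point satisfying (2.1)–(2.4). From now on the run is infinite.

**Theorem 3.4.** *Under (A1) and (A2), $\bar g^k\to0$.*

*Proof.* Otherwise some limit point $z$ has $\bar g(z)\ne0$. Choose a ball $U$ about $z$, of radius $2r$, in which Lemma 3.2(i) holds and $\|\bar g\|\ge c$.

Let $x^k\in U$. We have $d_g=-tXg$ with $0<t\le\delta_u/\|\bar g\|$, so $\gamma\alpha\ge c$ for this direction by (2.5) and (G2). Lemma 3.3(i) gives $\delta_g^k\ge c\delta^k$. Whichever step is selected, Lemmas 3.1 and 3.2(i) now yield

$$\psi^k(s^k)\le\tau_s\psi^k(s_g)\le-c\delta^k.$$

By (3.3) and (3.1), both $\sum_{x^k\in U}\delta^k$ and $\sum_{x^k\in U}\|s^k\|$ are finite.

Choose $j$ such that $\|x^j-z\|<r$ and the terms of the second sum with $k\ge j$ total less than $r$. By induction, $x^k\in U$ for all $k\ge j$. The first sum then forces $\delta^k\to0$, contrary to Lemma 3.3(ii). $\square$

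Next we determine the signs of the multipliers.

**Theorem 3.5.** *Under (A1)–(A3), there is $\epsilon>0$ such that, for all large $k$,*

$$x_i^k+g_i^k\ge\epsilon\quad(1\le i\le n),\qquad\tilde x^k=x^k,\qquad\gamma^k=1. \tag{3.4}$$

*In particular, every limit point satisfies the KKT conditions.*

*Proof.* By Theorem 3.4 and (A3), exactly one of $x_i$ and $g_i$ vanishes at each limit point. Compactness gives $\epsilon>0$ with $|x_i^k+g_i^k|\ge\epsilon$ for all $i$ and all large $k$.

Suppose that $\mathcal K=\{k:x_i^k+g_i^k\le-\epsilon\}$ is infinite for some $i$. Along $\mathcal K$ we have $g_i^k\le-\epsilon$, so $\epsilon\sqrt{x_i^k}\le\|\bar g^k\|\to0$. Thus, for large $k\in\mathcal K$, we have $x_i^k<\min(\epsilon_s,\|\bar g^k\|)$ and $\tilde x_i^k=-1$. This has two consequences.

* Step 3 selects $s_g$, a positive multiple of $-X^kg^k$. Hence $x_i^{k+1}>x_i^k$.
* By (G3) and (3.1), $s^k\to0$ along $\mathcal K$. The uniformly continuous function $x_i+g_i$ then cannot jump across $(-\epsilon,\epsilon)$, so $k+1\in\mathcal K$ for large $k\in\mathcal K$.

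Therefore $\mathcal K$ contains all large $k$, and the positive sequence $x_i^k$ eventually increases while tending to zero. This contradiction proves the first assertion of (3.4).

For large $k$, the inequality $g_i^k<0$ now implies $x_i^k>\epsilon>\|\bar g^k\|$. Hence $\tilde x^k=x^k$ and $\gamma^k=1$. Finally, at a limit point $x_i=0$ implies $g_i\ge\epsilon$. $\square$

The remaining results use the multiplier rule for $d=d_{tr}$. Multiplied by $X$, it reads

$$(XH+|G|+\lambda I)d+X(g+A^Ty)=0,\qquad Ad=0, \tag{3.5}$$

for some $y\in\mathbb R^m$ and $\lambda\ge0$, with $\lambda=0$ if $\|d\|_x<\delta$.

**Theorem 3.6.** *Under (A1)–(A3), some limit point satisfies (2.1)–(2.4).*

*Proof.* Multiply the first equation of (3.5) by $A$. Since $Ad=AXg=0$, we get $AXA^Ty=-A(XH+|G|)d$, so $y$ is bounded. Row $i$ of (3.5) then gives $|g_i||d_i|\le Cx_i$. As $d$ is bounded, also

$$(x_i+|g_i|)\,|d_i|\le Cx_i.$$

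By (3.4) and (2.5), the trust region direction has $\gamma\alpha\ge c$ for large $k$.

Suppose that (2.4) fails at every limit point. Finitely many of the neighborhoods in Lemma 3.2(ii) cover the compact set of limit points, and their union contains all late iterates. So $\psi^k(d_{tr})\le-c\delta^2$ for all radii and all large $k$. Lemma 3.3(ii) gives $\delta^k\ge c$, and Lemma 3.1 gives $\psi^k(s_{tr})\le-c$.

Because $\tilde x^k=x^k$, the step $s_g$ is selected only if $\psi^k(s_g)\le\tau_s\psi^k(s_g)\le\psi^k(s_{tr})$. Hence $\psi^k(s^k)\le-c$ for all large $k$, contrary to (3.3). $\square$

The following example is not needed for the proofs. It explains why Step 4 is present.

**Example 3.7.** Delete Step 4, and let $\gamma$ be either quotient in Section 2.2. Take the constraint $x_1+x_2+x_3=1$ and the initial radius $\delta_u$. Fix $0<a<\min(\epsilon_s,1/3)$, take $a'>a$ close to $a$, and let $x^0=(a,a',1-a-a')$.

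Prescribe $f(x^0)=0$ and $\nabla f(x^0)=(-1/a,1/a',0)$. Then $w=0$ and $\tilde x_1=-1$, so the gradient step is selected. Prescribe $H(x^0)$ so that

$$M=\mu I,\qquad\mu=\frac{\gamma\tau_\alpha(1/a+1/a')}{2(a'-a)}.$$

As $a'\downarrow a$ we have $\mu\to\infty$, so neither the radius nor the bounds restrict the steps. Hence $s_g=(a'-a)(1,-1,0)$, which interchanges the first two coordinates of $x^0$.

The third component of $d_{tr}$ is $(1/a'-1/a)/(3\mu)\ne0$. So $x^0+s_{tr}$ differs from both $x^0$ and $x^1$, and we may prescribe $f(x^0+s_{tr})$ to make $\rho(s_{tr})=1$. Prescribe the mirror images of all these data under the interchange of the first two coordinates.

Cutoff functions give a smooth $f$ with these data that equals $x_1+2x_2+3x_3$ outside small balls in the positive orthant. Assumptions (A1) and (A2) are clear. The only boundary points satisfying (2.2) are the vertices, where (A3) holds. Yet the iterates alternate between $x^0$ and $x^1$, and neither is a KKT point.

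## 4. Quadratic Convergence of Algorithm IPTR

In this section $x^*$ is a limit point that is a strong local minimizer. Define

$$F(x,w)=\begin{pmatrix}X(\nabla f(x)+A^Tw)\\Ax-b\end{pmatrix},\qquad
J(x)=\begin{pmatrix}XH+|G|&XA^T\\A&0\end{pmatrix}.$$

Since $g^*\ge0$, the matrix $J(x^*)$ is the Jacobian of $F$ at $(x^*,w^*)$.

**Lemma 4.1.** (i) *$J(x^*)$ is nonsingular.*

(ii) *Near $x^*$ we have $s^TMs\ge c\|s\|_x^2$ whenever $As=0$, and both directions satisfy*

$$\|d\|_x\le C\|\bar g\|,\qquad\psi(d)\le-c\|d\|^2. \tag{4.1}$$

*Proof.* (i) Let $(p,y)$ be in the kernel. For $i\in\mathcal A(x^*)$, row $i$ says $g_i^*p_i=0$, so $p\in\mathcal N(x^*)$. For the other $i\le n$, it says $(H^*p+A^Ty)_i=0$. Hence $p^TH^*p=0$ and $p=0$. Then $X^*A^Ty=0$, and $y=0$ by (A2).

(ii) If the first claim fails, there are interior points $z^j\to x^*$ and unit vectors $u^j\to u$ with $AD(z^j)u^j=0$ and $(u^j)^T\bar M(z^j)u^j\le1/j$. In the limit, $p=D^*u$ belongs to $\mathcal N(x^*)$ and

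$$p^TH^*p+\sum_ig_i^*u_i^2\le0.$$

This forces $p=0$ and $u_i=0$ for $i\in\mathcal A(x^*)$. Thus $u=0$, a contradiction.

Lemma 3.1 now gives $c\|d\|_x^2\le d^TMd\le-g^Td\le\|\bar g\|\|d\|_x$ and $\psi(d)\le-\frac12d^TMd$. Together with (3.1), these imply (4.1). $\square$

**Theorem 4.2.** *Under (A1)–(A3), if a limit point $x^*$ is a strong local minimizer, then $x^k\to x^*$.*

*Proof.* Every limit point $z$ satisfies $F(z,w(z))=0$. By Lemma 4.1(i) and the inverse function theorem, $x^*$ is the only limit point in some closed ball $U$ about it. The iterates in $U$ therefore converge to $x^*$, and their steps tend to zero by (4.1) and (3.1). For large $k$, it follows that $x^k\in U$ implies $x^{k+1}\in U$. So all late iterates lie in $U$. $\square$

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.2, let $H$ be Lipschitz continuous in a neighborhood of $x^*$, and suppose that $\mathcal A(x^*)\ne\emptyset$ or $\tau_\alpha=1$. Then, for all large $k$,*

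$$\|x^{k+1}-x^*\|+\|w^{k+1}-w^*\|\le C\|x^k-x^*\|^2. \tag{4.2}$$

*Proof.* Let $k$ be large, and write $x=x^k$, $e=x-x^*$ and $d=d_{tr}$. By (4.1) and Lemma 3.3(ii), $\delta^k\ge c$ while $\|d\|_x\to0$. So $\lambda=0$ in (3.5), and $d$ minimizes the convex function $\psi$ on the whole null space of $A$.

Using (3.5) and $Xg^*=|G^*|e$, we obtain

$$J(x)\begin{pmatrix}e+d\\w+y-w^*\end{pmatrix}
=\begin{pmatrix}X(He-\nabla f+\nabla f^*)+(|G|-|G^*|)e\\0\end{pmatrix}. \tag{4.3}$$

The right side is $O(\|e\|^2)$, since $H$ and $g$ are locally Lipschitz. By Lemma 4.1(i) and $w-w^*=O(\|e\|)$,

$$e+d=O(\|e\|^2),\qquad d=O(\|e\|),\qquad y=O(\|e\|). \tag{4.4}$$

We next estimate the step length. Since $\tilde x=x$ and $\psi(d)=\frac12g^Td$, we have $\theta=O(\|e\|)$ and $\sigma=1+O(\|e\|)$. For $i\notin\mathcal A(x^*)$, we have $d_i/x_i\to0$. For $i\in\mathcal A(x^*)$, row $i$ of (3.5) gives

$$-\frac{d_i}{x_i}=1+\frac{(Hd+A^Ty)_i}{g_i}=1+O(\|e\|).$$

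Thus $\beta=1+O(\|e\|)$ if $\mathcal A(x^*)\ne\emptyset$. Otherwise $\beta\to\infty$ and $\tau_\alpha=1$. In both cases $\alpha=1+O(\|e\|)$.

Finally, $\gamma=1$ and $\alpha(2-\alpha)\to1>\tau_s$, so

$$\psi(s_{tr})=\alpha(2-\alpha)\psi(d)<\tau_s\psi(d)\le\tau_s\psi(s_g).$$

Step 3 therefore selects $s_{tr}$, and

$$x^{k+1}-x^*=(e+d)+(\alpha-1)d=O(\|e\|^2).$$

The bound for $w^{k+1}$ follows because $w$ is locally Lipschitz. $\square$

By (4.2), eventually $\|x^k-x^*\|\le\|x^{k-1}-x^*\|$. Hence (4.2) implies both 2-step estimates (4.9) and (4.10) of [8]. In the one case that Theorem 4.3 excludes, those estimates are false.

**Remark 4.4.** Keep the other hypotheses of Theorem 4.3, but let $x^*>0$ and $\tau_\alpha>1$. The proof of (4.4) is unchanged. Both directions tend to zero, so eventually both have $\alpha=\tau_\alpha$. By (4.1) and Lemma 3.3, both lie strictly inside their trust regions, so $\psi(s)=\tau_\alpha(2-\tau_\alpha)\psi(d)$ for each. Thus $s_{tr}$ is selected, and

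$$x^{k+1}-x^*=(1-\tau_\alpha)(x^k-x^*)+O(\|x^k-x^*\|^2).$$

Every such infinite run converges linearly, with ratio $\tau_\alpha-1$.

Such runs exist. Take $f(x)=\frac12\|x-(1,1)\|^2$ with the constraint $x_1+x_2=2$. Then (A1)–(A3) hold, $\rho\equiv1$, and the two directions coincide. For $x=(1+t,1-t)$ with $t$ small, the iteration is $t\mapsto(1-\tau_\alpha)t+O(t^2)$. From a small $t\ne0$ it converges to zero without reaching it.

## 5. Concluding Remarks

Under (A1)–(A3), and with the two corrections described in Section 1, the convergence theorem for IPTR follows from elementary estimates in the original variables. The proof removes the continuity assumption on null space bases and improves the rate from 2-step quadratic to Q-quadratic. In the global analysis, strict complementarity is invoked only once, to keep $x_i+g_i$ away from zero. We have not treated the degenerate case, for which the methods of [6, 7] modify the scaling even when only bounds are present.

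## References

[1] J.F. Bonnans and C. Pola, A trust region interior point algorithm for linearly constrained optimization, *SIAM J. Optim.*, 7 (1997), 717–731.

[2] T.F. Coleman and Y. Li, On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds, *Math. Programming*, 67 (1994), 189–224.

[3] T.F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.*, 6 (1996), 418–445.

[4] T.F. Coleman and Y. Li, A trust region and affine scaling interior point method for nonconvex minimization with linear inequality constraints, *Math. Programming*, 88 (2000), 1–31.

[5] T.F. Coleman and J. Liu, An interior Newton method for quadratic programming, *Math. Programming*, 85 (1999), 491–523.

[6] M. Heinkenschloss, M. Ulbrich and S. Ulbrich, Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption, *Math. Programming*, 86 (1999), 615–635.

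[7] C. Kanzow and A. Klug, On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints, *Comput. Optim. Appl.*, 35 (2006), 177–197.

[8] J.-G. Liu, An interior trust region algorithm for nonlinear minimization with linear constraints, *J. Comput. Math.*, 20 (2002), 225–244.

[9] R.D.C. Monteiro and Y. Wang, Trust region affine scaling algorithms for linearly constrained convex and concave programs, *Math. Programming*, 80 (1998), 283–313.

[10] J.J. Moré and D.C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.*, 4 (1983), 553–572.

[11] M.J.D. Powell, A new algorithm for unconstrained optimization, in *Nonlinear Programming* (J.B. Rosen, O.L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, 31–65.

[12] G.A. Shultz, R.B. Schnabel and R.H. Byrd, A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, *SIAM J. Numer. Anal.*, 22 (1985), 47–67.
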